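\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{nosep}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\drule}{\ensuremath{R_{\|\;\|}}}
\newcommand{\grule}{\ensuremath{R_{\mathrm{gr}}}}

\title{The Price of Shrink-Resistance and Reinforcement in Participatory Budgeting With Multiple Degrees of Projects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In participatory budgeting with multiple degrees, each project has a list of permissible costs and each voter approves a range of them. The distance rule minimizes the total distance between the chosen costs and the approved ranges. It is \NP-hard, but it has a fully polynomial-time approximation scheme (FPTAS). We ask how well it can be approximated by an anonymous rule that keeps two of its axioms, shrink-resistance and reinforcement. Unless $\mathsf P=\NP$, the best polynomial-time ratio for $n$ voters is $\Theta(n)$. A greedy rule achieves $2n$. For any fixed $\eta>0$, every such rule with ratio $(1-\eta)n$ is \NP-hard, even if the ratio may have an additive term polynomial in the encoding length of the costs and the budget. The loss is caused by the multiple degrees: with one cost per project, there is an FPTAS that satisfies both axioms. It also disappears if the rule may be drawn at random, independently of the votes, and expected polynomial time suffices.
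\end{abstract}

\section{Introduction}\label{sec:intro}
Participatory budgeting (PB) lets residents vote on the use of public money. In its standard indivisible form, a project has one cost and is either funded or rejected \cite{TF}. Following a suggestion of Aziz and Shah \cite{AS}, Sreedurga \cite{S} studied projects that can be carried out to several degrees, each with its own cost. A voter reports a lower and an upper bound on the cost of each project. Of the four rules compared in \cite{S}, the axiomatic analysis favors the distance rule \drule, which minimizes the total distance from the allocated costs to the reported ranges. One of its axioms is \emph{shrink-resistance}: a selected outcome stays selected when voters move their bounds towards it. Being utilitarian, the rule also satisfies the \emph{reinforcement} axiom of Smith and Young \cite{Smith,Young}, a form of which has been studied in PB by Rey and Endriss \cite{RE}.

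The distance rule is \NP-hard. There is a parameterized FPTAS in \cite{S}, and an unconditional FPTAS follows by viewing the problem as minimum-cost multiple-choice knapsack (see, e.g., \cite[Theorem 13]{BFN}). However, a city that runs an approximation algorithm has adopted a different voting rule, and the axioms were established only for the exact one. This leads to our question: \emph{how much disutility must we accept if the rule is to be efficient, shrink-resistant and reinforcing?}

One might expect the answer to be very little. We can round the differences between consecutive costs before seeing any vote, and then optimize exactly. This keeps both axioms, and we show that it is efficient when each project has one cost. With multiple degrees, the voters can undo the rounding. Their support for smaller and smaller upgrades of a project acts as a sequence of digits, which sets the score of that project to exponential precision. We prove that no rule with the two axioms escapes this effect unless its ratio is linear in the number of voters.

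Treating approximation algorithms as voting rules goes back at least to work on Dodgson's rule; see Caragiannis et al.\ \cite{CKKP}. Bartholdi, Tovey and Trick \cite{BTT} derived hardness from axioms that single out Kemeny's rule. Our two axioms do not single out a rule, and they admit efficient ones. Shrink-resistance resembles the update monotonicity of Can and Storcken \cite{CS}. Nehring and Pivato \cite{NPi} characterize weighted median rules, which are close relatives of \drule, using reinforcement, continuity and supermajority efficiency. We need neither of the last two properties. Our plan of first forcing exact maximization and then proving it hard comes from mechanism design \cite{LMN,PSS,DN}. There, bidders report numerical values. Here, a ballot only names permissible costs, so the reduction must build its numbers out of polynomially many ballots whose weights it does not know. We are not aware of an earlier lower bound for approximating \drule{} subject to axioms.

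\paragraph{Our contributions} Let $n$ be the number of voters and $L$ the encoding length of the costs and the budget. Our main result, Theorem~\ref{thm:hard}, concerns every anonymous rule that is shrink-resistant and reinforcing. If its ratio is at most $(1-\eta)n+\mathrm{poly}(L)$ for a fixed $\eta>0$, then finding even one of its selected outcomes is \NP-hard. A greedy rule with both axioms has ratio $2n$, so the bound is tight up to a factor of two. We also show that the lower bound fails if each project has one cost, if reinforcement is dropped, or if the rule is drawn at random. Table~\ref{tab:results} collects the results.

\begin{table}[h]
\centering\small
\begin{tabular}{l|l|l}
\textbf{Requirement} & \textbf{Ratio in polynomial time} & \textbf{Source}\\\hline
No axioms & $1+\epsilon$ & known\\
Shrink-resistance & total number of nonzero degrees & Prop.~\ref{prop:shrinkonly}\\\hline
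Both axioms & $2n$ & Thm.~\ref{thm:greedy}\\
Both axioms & $(1-\eta)n+\mathrm{poly}(L)$ is \NP-hard & Thm.~\ref{thm:hard}\\\hline
Both, one cost per project & $1+\epsilon$ & Thm.~\ref{thm:fptas}\\
Both, randomly drawn rule & $1+\epsilon$ (expected time) & Prop.~\ref{prop:random}
\end{tabular}
\caption{Approximating the total distance disutility with anonymous rules.}
\label{tab:results}
\end{table}

\paragraph{Organization of the paper} Section~\ref{sec:model} gives the model and the axioms. Section~\ref{sec:axioms} shows how the axioms force a rule to maximize an additive score. Section~\ref{sec:complexity} proves the lower bound and then presents the algorithms.

\section{Model}\label{sec:model}
A \emph{setting} consists of an integer budget $b$ and $m$ projects. Project $j$ has integer permissible costs $0=c_j^0<c_j^1<\dots<c_j^{t_j}$. We write $L$ for the binary encoding length of the setting. A \emph{ballot} specifies permissible costs $l(j)\le h(j)$ for each project $j$. A \emph{profile} $Q$ is a multiset of $n=|Q|$ ballots, listed one by one in the input. Sums and multiples of profiles are multiset operations. An outcome $S$ allocates a permissible cost $c^S(j)$ to each project, and it is \emph{valid} if these costs sum to at most $b$. Its disutility is
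\[
D(S)=\sum_{(l,h)\in Q}\ \sum_{j}\max\{0,\ l(j)-c^S(j),\ c^S(j)-h(j)\}.
\]
The minimum over valid outcomes is $\OPT$, and \drule{} selects the minimizers.

We describe outcomes through upgrades. A \emph{step} is a pair $e=(j,t)$ with $1\le t\le t_j$. It has \emph{length} $g_e=c_j^t-c_j^{t-1}$, and we put $c_e=c_j^t$ and $\dn e=\{(j,1),\dots,(j,t)\}$. The preceding step is $e^-$. For a first step we put $e^-=0$, with $c_0=0$ and $\dn0=\emptyset$. Let $E$ be the set of all steps. We identify an outcome with the set of steps it pays for, so its cost is $g(S)=\sum_{e\in S}g_e$. A valid set is \emph{maximal} if no other valid set contains it.

For a step $e$ of project $j$, let $n_e^+$ count the ballots with $l(j)\ge c_e$, and let $n_e^-$ count those with $h(j)<c_e$. The \emph{margin} $\sigma_e=n_e^+-n_e^-$ is nonincreasing along each project, and
\begin{equation}\label{eq:D}
D(S)=\sum_{e\notin S}g_en_e^++\sum_{e\in S}g_en_e^-=\sum_{e\in E}g_en_e^+-\sum_{e\in S}g_e\sigma_e .
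\end{equation}

\subsection{PB Rules and Budgeting Axioms}
A \emph{rule} $R$ assigns to each setting and nonempty profile $Q$ a nonempty collection $R(Q)$ of \emph{selected} valid sets. Rules are anonymous because profiles are multisets. They may depend on the setting in any way. To \emph{compute} $R$ means to find one member of $R(Q)$. The rule has \emph{ratio} $\rho=\rho(n,L)$ if $D(S)\le\rho\cdot\OPT$ for every selected $S$.

To \emph{shrink a profile towards $S$} is to replace each bound for each project $j$ by a permissible cost lying weakly between its old value and $c^S(j)$, keeping $l(j)\le h(j)$. A bound may stay where it is. As in \cite{S}, the cost $c^S(j)$ need not belong to the voter's range.

\begin{definition}[Shrink-resistant \cite{S}]
A rule $R$ is shrink-resistant if $S\in R(Q)$ implies $S\in R(Q')$ whenever $Q'$ is obtained by shrinking $Q$ towards $S$.
\end{definition}

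\begin{definition}[Reinforcing \cite{Smith,Young}]
A rule $R$ is reinforcing if $R(Q+Q')=R(Q)\cap R(Q')$ whenever this intersection is nonempty.
\end{definition}

For a rule that always selects a single set, reinforcement says that two electorates that choose the same outcome also choose it together. It implies $R(aQ)=R(Q)$ for all integers $a\ge1$. Finally, a rule is \emph{faithful} if all selected sets have disutility zero whenever $\OPT=0$. Every rule with a finite ratio is faithful.

\section{Consequences of the Budgeting Axioms}\label{sec:axioms}
The idea of this section is to use a project that takes the whole budget as a unit of account. Fix a setting in which no permissible cost exceeds $b$ and one project consists of a single step $y$ of length $b$. The only valid set containing $y$ is $Y=\{y\}$.

For a step $e$, let $[e]$ be the ballot with lower bound $c_e$ on the project of $e$, all other lower bounds zero, and all upper bounds maximal. The \emph{blank} ballot $[0]$ approves every cost of every project. A profile is \emph{simple} if it consists of blanks and ballots $[e]$ with $e\ne y$. For a simple profile $Q$, let $Q|_S$ be the simple profile obtained by replacing each $l(j)$ with $\min\{l(j),c^S(j)\}$. For a valid $S\neq Y$, let $I_S=\sum_{e\in S}[e]$.

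Throughout the section, $R$ is shrink-resistant, reinforcing and faithful. The \emph{price} of $[e]$, for $e\neq y$, is
\[
v_e=\inf\{z/a:\ a\ge1,\ z\ge0,\ Y\in R(a[e]+z[y])\},\qquad v_0=0 .
\]
We assume that all prices are finite, and we will verify this when we apply the results. Replacing $[e]$ by $[e^-]$ is a shrink towards $Y$. Hence the \emph{weight} $w_e=v_e-v_{e^-}$ is nonnegative. Let $V(Q)$ be the total price of the ballots of a simple profile $Q$. The \emph{score} of a valid set $S$ at $Q$ is
\[
V(Q|_S)=\sum_{e\in S\setminus\{y\}}w_e\sigma_e .
\]
We do not assume that $R$ ignores blanks. The first lemma lets us keep track of them.

\begin{lemma}\label{lem:blank}
Let $Q$ be simple, $z\ge1$, and $Q_i=Q+i[y]+(z-i)[0]$ for $0\le i\le z$. If $Y\notin R(Q_z)$, then $R(Q_z)\subseteq R(Q_0)$, and $R(Q_i)=R(Q_z)$ for all $i\ge1$.
\end{lemma}
\begin{proof}
No set in $R(Q_z)$ contains $y$, so $Q_0$ is a shrink of $Q_z$ towards each of them. This gives the inclusion. For $0<i<z$, apply reinforcement to $zQ_i=iQ_z+(z-i)Q_0$.
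\end{proof}

The next lemma shows that prices add up.

\begin{lemma}\label{lem:price}
Let $Q$ be simple and let $z\ge0$ be an integer.
\begin{enumerate}[(a)]
\item If $z>V(Q)$, then $R(Q+z[y])=\{Y\}$.
\item If $Y\in R(Q+z[y])$, then $z\ge V(Q|_T)$ for every valid set $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For each nonblank ballot $[e]$ of $Q$, counted with multiplicity, choose a profile $a[e]+z_e[y]$ that selects $Y$ and has $z_e/a$ close to $v_e$. By replication we may use a common $a$, and we can ensure $\sum z_e<az$. Then $a(Q+z[y])$ is the sum of these profiles and one more, which consists of blanks and at least one $[y]$. By faithfulness, this last profile selects only $Y$. Reinforcement gives the claim.

(b) Suppose that $z<V(Q|_T)$. Then $T$ contains a step other than $y$. Weights are nonnegative, so we may enlarge $T$ to a maximal valid set. By shrinking towards $Y$, we may also assume that $Q=Q|_T$.

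Let $a$ be a large integer. For each ballot $[e]$ of $Q$, including blanks, put $z_e=\max\{0,\lceil av_e\rceil-1-|T|\}$. We claim that
\begin{equation}\label{eq:T}
R(a[e]+I_T+z_e[y])=\{T\}.
\end{equation}
First, $Y$ is not selected. If $z_e=0$, this follows from faithfulness. If $z_e>0$, then $z_e+|T|<av_e$, so $Y$ is not selected at $a[e]+(z_e+|T|)[y]$. By Lemma~\ref{lem:blank}, it is not selected at $a[e]+|T|[0]+z_e[y]$ either, and this profile is a shrink towards $Y$ of the one in \eqref{eq:T}. Second, a selected set $S\ne Y$ stays selected when the ballots $[y]$ become blank. Then $T$ has disutility zero, so $S\supseteq T$ by faithfulness, and $S=T$ by maximality. This proves \eqref{eq:T}.

Summing over the ballots of $Q$ gives
\[
R(aQ+|Q|I_T+z^*[y])=\{T\},\qquad\text{where } z^*\ge aV(Q)-|Q|(|T|+1).
\]
Since $V(Q)>z$, we have $z^*-az>|Q|V(I_T)$ for large $a$. The displayed profile is then the sum of $a(Q+z[y])$ and $|Q|I_T+(z^*-az)[y]$. The first selects $Y$ by assumption, and the second does so by (a). This contradicts reinforcement.
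\end{proof}

The prices also govern comparisons between outcomes that do not involve $y$.

\begin{lemma}\label{lem:max}
Let $Q$ be a nonempty simple profile and let $V^*$ be the largest score of a valid set at $Q$.
\begin{enumerate}[(a)]
\item If $V^*>1$ and $s\ge V^*$ is an integer, then every $S\in R(Q+[y]+(s-1)[0])$ has $V(Q|_S)=V^*$.
\item If $S\in R(Q)$ is maximal and $S\neq Y$, then $V(Q|_S)=V^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $s\ge V^*>0$. Choose a positive fraction $z/a<V^*$ that exceeds every score smaller than $V^*$. If $V^*>1$, also require $z/a>1$. For $0\le i\le z$, put $Q_i=aQ+i[y]+(as-i)[0]$.

By Lemma~\ref{lem:price}(b), $Y\notin R(Q_z)$. A set $S\in R(Q_z)$ stays selected when $aQ$ is replaced with $aQ|_S$. Lemma~\ref{lem:price}(a) therefore gives $aV(Q|_S)\ge z$, and so $V(Q|_S)=V^*$. If $V^*>1$, Lemma~\ref{lem:blank} gives
\[
R(Q+[y]+(s-1)[0])=R(Q_a)=R(Q_z),
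\]
which proves (a). In any case, it gives $R(Q_z)\subseteq R(Q_0)=R(Q+s[0])$. So the following statement holds for every simple $Q$, trivially so if $V^*=0$:
\begin{equation}\label{eq:some}
\text{for all large $s$, some set in $R(Q+s[0])$ has maximum score at $Q$.}
\end{equation}

For (b), faithfulness and maximality give $R(I_S+s[0])=\{S\}$. Hence $R(aQ+I_S+s[0])=\{S\}$ for all $a$ and $s$. By \eqref{eq:some}, applied to $aQ+I_S$, the set $S$ maximizes $aV(Q|_T)+V(I_S|_T)$ over valid $T$. Divide by $a$ and let $a\to\infty$.
\end{proof}

\section{Computational Complexity}\label{sec:complexity}
We first prove the lower bound. We then give a rule that matches it up to a factor of two, and two ways of avoiding it.

\subsection{Hardness}
\begin{theorem}\label{thm:hard}
Fix $\eta\in(0,1)$ and a polynomial $p$. Let $R$ be an anonymous, shrink-resistant and reinforcing rule with ratio at most $(1-\eta)n+p(L)$. Then computing $R$ is \NP-hard under polynomial-time Turing reductions. This holds even on profiles in which all upper bounds are maximal and each voter has at most one nonzero lower bound.
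\end{theorem}

We reduce from the following \NP-complete form of \textsc{Subset Sum}. Given positive integers $u_1,\dots,u_M$, $r\le M$ and $A\le\alpha=\sum_ju_j$, decide whether some $r$ of the numbers $u_j$ sum to $A$. We build one setting and bound the weights that $R$ has in it. We then use an algorithm for $R$ to find votes that give project $j$ a score almost exactly affine in $u_j$. One more call to the algorithm solves the instance.

\subsubsection{The Setting}
Assume that $p$ has nonnegative integer coefficients, and fix an integer $d\ge\max\{3,2/\eta\}$. Let $\nu$ be the least integer with $M\le\nu$ and $\alpha\le2^\nu$ that exceeds a sufficiently large constant depending only on $d$ and $p$. Put
\[
\Lambda=4d^2\nu,\quad \ell=\nu+2,\quad \tau=\nu^2,\quad \lambda_t=\Lambda^{\tau-t},\quad b=\lambda_0,\quad C=\lambda_1+\dots+\lambda_\tau .
\]
Besides the project with the single step $y$ of length $b$, there are three kinds of projects.
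\begin{enumerate}
\item \textbf{Number projects.} For $j=1,\dots,M$, project $j$ has $\tau$ steps, of lengths $\lambda_1+u_j\lambda_\ell,\lambda_2,\dots,\lambda_\tau$ in this order.
\item \textbf{Rulers.} For $t=1,\dots,\tau$, all steps of ruler $t$ have length $\lambda_t$. Ruler $1$ has $(1-1/d)\Lambda$ steps, and every other ruler has $2\Lambda$ steps.
\item \textbf{Blockers.} Each has a single step. For each ordered pair $(e,f)$ of steps, one from a number project and the other from a ruler, $B_{e,f}$ has length $b-c_{e^-}-c_f$. For the last step $e$ of each number project, $B_e$ has length $b-c_{e^-}$. Finally, $B^*$ has length $b-rC-A\lambda_\ell$.
\end{enumerate}
We have $\alpha\lambda_\ell\le\lambda_2$ and $C<\lambda_1+2\lambda_2$. So a full number project costs less than $2\lambda_1$, while a full ruler costs at most $(1-1/d)b$. It follows that
\begin{equation}\label{eq:sizes}
g_{B_{e,f}}\ge b/d-2\lambda_1\ge2d\lambda_1,\qquad g_{B_e}\ge b/2,\qquad b-g_{B^*}<(r+1)\lambda_1\le b/d .
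\end{equation}
The setting can be built in time polynomial in $\nu$. Define
\[
k=d\,(p(L)+2),\qquad K=2\Lambda k^2,\qquad Z=K\tau k,\qquad \zeta=k2^{-\tau}.
\]
The first three numbers are polynomial in $\nu$. From $\rho\le(1-2/d)n+p(L)$ we obtain
\begin{equation}\label{eq:rho}
\rho<(1-1/d)k\ \text{ if } n=k+1,\qquad \rho<k\ \text{ if } n=k+k/d+1 .
\end{equation}

\subsubsection{Bounds on the Weights}
The weights along a number project become exponentially small, but they fall by at most a polynomial factor at each step. We write $w_{j,t}$ for the weight of step $(j,t)$, and put $w_{j,0}=1$.

\begin{lemma}\label{lem:weights}
All prices are at most $k$, and $v_{B^*}\ge1/k$. For each number project $j$,
\[
w_{j,t}\ge w_{j,t-1}/K\quad(1\le t\le\tau),\qquad w_{j,\tau}\le\zeta .
\]
\end{lemma}
\begin{proof}
At $[e]+k[y]$, the set $Y$ has disutility at most $b$, and every other valid set has disutility at least $kb$. By \eqref{eq:rho}, $Y$ is selected. Thus $v_e\le k$, and Section~\ref{sec:axioms} applies.

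Next, let $e\neq y$ satisfy $c_e\ge(1-1/d)b$. At $k[e]+[y]$ we have $\OPT\le b$ and $D(Y)\ge(1-1/d)kb$. So $Y$ is not selected, and Lemma~\ref{lem:price}(a) gives $v_e\ge1/k$. This applies to $B^*$ and to the last step of ruler $1$.

Now take a pair $(e,f)$ for which $B=B_{e,f}$ is defined. Let $F$ be a set of consecutive steps ending at $f$, and let $w(F)$ be its total weight. We claim that
\begin{equation}\label{eq:duel}
g(F)\ge g_e\quad\Longrightarrow\quad w_e\le k\,w(F).
\end{equation}
Consider the profile $[e]+k[f]+(k/d)[B]$. The set $S_0=\dn e^-\cup\dn f\cup\{B\}$ costs exactly $b$, so it is maximal. Its disutility is $g_e$. A valid set that contains $e$ either omits $B$ or spends at most $c_f-g_e$ on the project of $f$. In both cases its disutility is at least $kg_e$; in the first case this uses \eqref{eq:sizes} and $g_e\le2\lambda_1$. By \eqref{eq:rho}, a selected set $S$ omits $e$. So $S$ stays selected when $[e]$ is replaced by $[e^-]$, and faithfulness then gives $S=S_0$. By Lemma~\ref{lem:max}(b), at the original profile $S_0$ scores at least as much as the valid set $(S_0\cup\{e\})\setminus F$. This proves \eqref{eq:duel}.

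Let $F_t$ be the set of steps of ruler $t$. We have $w_{j,t-1}\le k\,w(F_t)$. For $t=1$ this was shown above, and for $t\ge2$ it follows from \eqref{eq:duel} because $g(F_t)=2\lambda_{t-1}$. Applying \eqref{eq:duel} with $e\in F_t$ and $F=\{(j,t)\}$ gives $w_e\le kw_{j,t}$. Therefore $w_{j,t-1}\le2\Lambda k^2w_{j,t}$.

Finally, let $e=(j,\tau)$, which has length $1$, and consider $2^\tau[e]+[B_e]$. The set $S_0=\dn e^-\cup\{B_e\}$ costs exactly $b$ and has disutility $2^\tau$. A set omitting $B_e$ has disutility at least $b/2\ge36^\tau/2$. For large $\nu$ this exceeds $(2^\tau+1+p(L))2^\tau$. Hence a selected set contains $B_e$ and omits $e$. As before, it equals $S_0$. Comparing its score with that of $\dn e$ by Lemma~\ref{lem:max}(b) gives $2^\tau w_e\le v_{B_e}\le k$.
\end{proof}

\subsubsection{Writing Numbers With Ballots}
A \emph{dial} for number project $j$ is a profile of ballots $[(j,t)]$ whose margins are
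\[
\sigma_{j,t}=1+K(\tau-t)+\delta_t ,
\]
where the $\delta_t$ are integers with $0\le\delta_1\le K(Z+1)$ and $0\le\delta_t\le K$ for $t\ge2$. These margins are positive and nonincreasing. They are realized by $\sigma_{j,t}-\sigma_{j,t+1}$ copies of each $[(j,t)]$, where $\sigma_{j,\tau+1}=0$. A dial has $\sigma_{j,1}$ ballots, which is polynomial in $\nu$. Its price is $\sum_t\sigma_{j,t}w_{j,t}$. For $\delta=0$ this is at most $K\tau v_{(j,\tau)}\le Z$.

\begin{lemma}\label{lem:dial}
Let $x\in[Z,Z+1]$ be a possibly unknown real number, and let $\gamma\ge0$. Suppose a test labels any dial $Q$ for project $j$ as low or high, where low implies $V(Q)\le x+\gamma$ and high implies $V(Q)\ge x-\gamma$. Then polynomially many tests find a dial with $|V(Q)-x|\le\zeta+\gamma$.
\end{lemma}
\begin{proof}
Start with $\delta=0$. For $t=1,\dots,\tau$ in turn, keep increasing $\delta_t$ by one as long as it stays within its range and the new dial tests low. The current dial always satisfies $V(Q)\le x+\gamma$.

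We show by induction that $x-V(Q)\le w_{j,t}+\gamma$ after stage $t$. This is immediate if the stage ends with a high answer. Otherwise $\delta_t$ has reached its limit. For $t=1$, the price is then at least $K(Z+1)w_{j,1}\ge x$. For $t\ge2$, the stage has added $Kw_{j,t}\ge w_{j,t-1}$, so $x-V(Q)\le\gamma$. The lemma follows from $w_{j,\tau}\le\zeta$.
\end{proof}

An algorithm for $R$ only compares prices with integers. We obtain exponential precision by repeated doubling, passing to a fresh dial each time so that the number of ballots does not grow.

\begin{lemma}\label{lem:learn}
Given a dial $Q_0$ and an oracle that computes $R$, we can find $V(Q_0)$ in polynomial time up to additive error $\gamma_0=\zeta+(Z+2)2^{-\tau}$.
\end{lemma}
\begin{proof}
Let $Q$ consist of ballots on number project $j$, and call the oracle on $Q+z[y]$. Funding all of project $j$ is valid. So by Lemma~\ref{lem:price}, the answer $Y$ implies $V(Q)\le z$, and any other answer implies $V(Q)\ge z$.

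Given a dial $Q_i$, try $z=1,2,\dots$ until the call on $2Q_i+z[y]$ returns $Y$. This takes at most $2k|Q_i|+1$ calls and yields $z-1\le2V(Q_i)\le z$. Put $z_i=z+Z$ and $x=z_i-2V(Q_i)\in[Z,Z+1]$. A call on $2Q_i+Q'+z_i[y]$ tests a dial $Q'$ against $x$ with $\gamma=0$. Lemma~\ref{lem:dial} thus finds a dial $Q_{i+1}$ such that
\[
|2V(Q_i)+V(Q_{i+1})-z_i|\le\zeta .
\]
Repeat this for $i=0,\dots,\tau-1$. Since $V(Q_\tau)\le Z+1+\zeta\le Z+2$, unrolling the recurrence gives
\[
\Bigl|V(Q_0)-\sum_{i=0}^{\tau-1}(-1)^i2^{-i-1}z_i\Bigr|\le\zeta+2^{-\tau}V(Q_\tau)\le\gamma_0 .\qedhere
\]
\end{proof}

\subsubsection{The Reduction}
\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Put $\mu=K^{-\ell}/(2\alpha)$ and $\xi=\zeta+\gamma_0$. We have $\mu\ge2^{-O(\nu\log\nu)}$ and $\xi\le\mathrm{poly}(\nu)2^{-\nu^2}$, so $2M\xi<\mu$ for large $\nu$. Lemma~\ref{lem:learn} provides a test with $\gamma=\gamma_0$ against any known target. By Lemma~\ref{lem:dial}, we find for each number project $j$ a dial $Q^j$ with
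\[
|V(Q^j)-(Z+\mu u_j)|\le\xi .
\]
Let $Q=\sum_jQ^j+kM(Z+1)[B^*]$ and $s=k|Q|$. Call the oracle on $Q+[y]+(s-1)[0]$. Let $S$ be its answer, and let $J$ be the set of number projects that receive positive funding in $S$. Write $u(J)=\sum_{j\in J}u_j$. Accept if and only if $|J|=r$ and $u(J)=A$.

\paragraph{Correctness} We only accept yes-instances. Conversely, suppose that a solution exists. Each dial has price less than $Z+1$, and the ballots for $B^*$ have total price at least $M(Z+1)$. Also $s\ge V(Q)$. By Lemma~\ref{lem:max}(a), $S$ has maximum score at $Q$. Hence it contains $B^*$, and \eqref{eq:sizes} gives $|J|\le r$.

The blocker $B^*$ and the full projects of a solution together cost exactly $b$. So the part $X$ of the score of $S$ that comes from the dials satisfies
\begin{equation}\label{eq:X}
X\ge rZ+\mu A-M\xi>rZ+\mu(A-1)+M\xi .
\end{equation}
On the other hand, $X\le|J|Z+\mu u(J)+M\xi$. Since $\mu\alpha\le Z$, inequality \eqref{eq:X} forces $|J|=r$ and then $u(J)\ge A$.

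Suppose that $u(J)>A$. Funding $B^*$ and all projects of $J$ in full would exceed the budget by at least $\lambda_\ell$. The steps $(j,t)$ with $j\in J$ and $t>\ell$ have total length less than $2r\lambda_{\ell+1}\le\lambda_\ell$. Thus $S$ omits a step $(j,t)$ with $j\in J$ and $t\le\ell$. This step has margin at least $1$, and weight at least $K^{-\ell}=2\mu\alpha$ by Lemma~\ref{lem:weights}. Therefore $X\le rZ+\mu\alpha+M\xi-2\mu\alpha$, which contradicts \eqref{eq:X}. So $u(J)=A$ and we accept.

\paragraph{Running Time} There are polynomially many oracle calls. All use the same setting, and each has polynomially many ballots. Every number we compute is a rational of polynomial length.
\end{proof}

\subsection{The Rule \texorpdfstring{\grule}{Rgr}}
Let $W=\{e:\sigma_e>0\}$. Margins are nonincreasing along each project, so $W$ is an outcome, though possibly not a valid one. By \eqref{eq:D}, every outcome $T$ satisfies
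\begin{equation}\label{eq:W}
D(T)=D(W)+\sum_{e\in T\triangle W}g_e|\sigma_e| .
\end{equation}
Order the steps by nonincreasing length, breaking ties by index. The greedy rule \grule{} starts with the empty set and scans $W$ in this order. It adds $\dn e$ if the result is valid, and otherwise rejects $e$.

\begin{theorem}\label{thm:greedy}
The rule \grule{} is shrink-resistant and reinforcing, has ratio $2n$, and can be computed in polynomial time.
\end{theorem}
\begin{proof}
The running time is clear. For a valid set $S$, let $S_{<e}$ be the union of the sets $\dn f$ over all $f\in S$ that precede $e$ in the order. Say that $S$ \emph{blocks} $e$ if $S_{<e}\cup\dn e$ is not valid. This notion does not depend on the profile.

We claim that $S$ is the output if and only if $S\subseteq W$ and $S$ blocks every step of $W\setminus S$. If $S$ is the output, each of its steps was accepted at its turn, so the current set at the turn of $e$ is $S_{<e}$, and the condition follows. Conversely, under the condition, induction shows that the current set at the turn of $e$ is $S_{<e}$, so the output is $S$.

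Thus $S$ is selected exactly when the margins are positive on $S$ and nonpositive on the unblocked steps outside $S$. This is preserved when two such profiles are added. It is also preserved by shrinking towards $S$, which can only raise margins inside $S$ and lower them outside $S$. Both axioms follow.

For the ratio, assume that $W$ is not valid, since otherwise the output $W$ is optimal. Let $S$ be the output, let $O$ be optimal, and put $x=g(W\setminus O)\ge g(W)-b$. Let $e$ be the first rejected step. No valid set contains all steps of $W$ up to and including $e$ in the order, so $x\ge g_e$. Let $f$ be the lowest step of the project of $e$ that is missing from $S$. Then $f$ was rejected too, so $g_f\le g_e$ and $g(S)+g_f>b$. Hence
\[
g(W\setminus S)=(g(W)-b)+(b-g(S))\le2x .
\]
By \eqref{eq:W}, $D(S)\le D(W)+2nx$ and $\OPT\ge D(W)+x$.
\end{proof}

A change of order shows that Theorem~\ref{thm:hard} needs reinforcement.

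\begin{proposition}\label{prop:shrinkonly}
There is a polynomial-time shrink-resistant rule with ratio $|E|$.
\end{proposition}
\begin{proof}
Run the same scan in nonincreasing order of $g_e\sigma_e$, breaking ties by index. After a shrink towards the output $S$, we still have $S\subseteq W$, and no step enters $W\setminus S$. A step of $S$ that preceded a step outside $S$ still does so. Hence the steps of $W\setminus S$ remain blocked, and the output is still $S$. If $e$ is the first rejected step, then \eqref{eq:W} gives $\OPT\ge D(W)+g_e\sigma_e$ and $D(S)\le D(W)+|E|g_e\sigma_e$.
\end{proof}

\subsection{The Rules \texorpdfstring{$R_\omega$}{Romega}}
Let $1/\epsilon$ be a positive integer. Choose numbers $\omega_e\in[g_e,(1+\epsilon)g_e]$ without looking at the profile. The rule $R_\omega$ selects the valid set that maximizes the \emph{$\omega$-score} $\sum_{e\in S}\omega_e\sigma_e$, breaking ties in favor of the lexicographically smallest vector of costs.

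\begin{lemma}\label{lem:weighted}
Every rule $R_\omega$ is shrink-resistant and reinforcing, and has ratio $1+\epsilon$.
\end{lemma}
\begin{proof}
The $\omega$-scores add over profiles. So if two profiles select $S$, the maximizers for their sum are their common maximizers, and $S$ is still the first of these. Shrinking towards $S$ cannot reduce the lead of $S$ over any other set, so $S$ remains a maximizer and no new maximizer appears. Finally, $R_\omega$ minimizes the middle expression in \eqref{eq:D} with $\omega$ in place of $g$, and this expression lies between $D$ and $(1+\epsilon)D$.
\end{proof}

\subsubsection{Parameterized Approximation Scheme}
Define the \emph{spread} of a setting as $\kappa=\max_j c_j^{t_j}/g_j^{\min}$, where $g_j^{\min}$ is the least length of a step of project $j$. The spread is $1$ when each project has one nonzero cost, and it is $\max_jt_j$ when the costs of each project are evenly spaced. It never exceeds the scalable limit used in \cite{S}, which is the largest cost divided by the greatest common divisor of the costs and the budget. As in the monotone knapsack scheme of Briest, Krysta and V\"ocking \cite{BKV}, we avoid rounding at a single scale that depends on the reports. Here each project gets its own fixed scale.

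\begin{theorem}\label{thm:fptas}
There is a shrink-resistant and reinforcing rule with ratio $1+\epsilon$ that can be computed in time polynomial in $n$, $L$, $\kappa$ and $1/\epsilon$. In particular, this is an FPTAS when each project has one nonzero cost.
\end{theorem}
\begin{proof}
Let $2^{s_j}$ be the largest power of two that is at most $\max\{1,\epsilon g_j^{\min}\}$. Obtain $\omega_e$ by rounding each length in project $j$ up to a multiple of $2^{s_j}$. Lemma~\ref{lem:weighted} applies. Each degree of project $j$ contributes $x_j2^{s_j}$ to the $\omega$-score, for an integer $x_j$ with $|x_j|\le4n\kappa/\epsilon$.

We decide whether a valid set reaches a given integer score $\theta\ge0$ by dynamic programming over the carries of binary addition. At level $s$, consider choices of degrees for the projects with $s_j<s$. If such a choice has score $u$, its \emph{carry} is
\[
\chi=\bigl\lfloor(u-(\theta\bmod2^s))/2^s\bigr\rfloor .
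\]
The carry at level $0$ is $0$. If $\theta_s$ is the binary digit of $\theta$ with value $2^s$, the carry at level $s+1$ is $\lfloor(\chi+\sum_{j:s_j=s}x_j-\theta_s)/2\rfloor$. We store the least cost attaining each carry, and add the projects of each level one at a time. Once $s>\max_js_j$ and $2^s>\theta$, the score reaches $\theta$ exactly when the carry is nonnegative. We check whether such a carry has cost at most $b$. Binary search finds the optimum, and fixing the degrees one project at a time finds the lexicographically first maximizer.

\paragraph{Running Time} All carries and intermediate sums have absolute value $O(mn\kappa/\epsilon)$. There are $O(L+\log n)$ levels, and we run the program polynomially many times.
\end{proof}

\subsubsection{Random Weights}
For arbitrary spread, we can draw the rule by lottery. The proof uses the winner-gap argument of Beier and V\"ocking \cite{BV}, applied to one step at a time. Dughmi and Roughgarden \cite{DR} used smoothed analysis for a similar purpose in mechanism design.

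\begin{proposition}\label{prop:random}
There is an efficiently samplable distribution over rules $R_\omega$, each with both axioms and ratio $1+\epsilon$, such that for every setting and every profile fixed independently of the draw, the selected set can be computed in expected time polynomial in $n$, $L$ and $1/\epsilon$.
\end{proposition}
\begin{proof}
Put $q=|E|$ and $\omega_e=g_e(1+\epsilon U_e)$, where the $U_e$ are independent and uniform on $\{i2^{-q}:0\le i<2^q\}$. The selected set lies in $W$, so we consider only valid subsets of $W$. Put $\pi_e=g_e\sigma_e$. We decide the steps of $W$ in nonincreasing order of $\pi_e$, maintaining that all maximizers agree with our decisions.

To decide $e$, run rounds $i=0,\dots,q$. In round $i$, estimate the best score with $e$ and the best score without $e$, among sets consistent with the earlier decisions. Allow additive error $\beta=\epsilon\pi_e2^{-i}/4$ in each, and let an infeasible option have score $-\infty$. Every undecided step contributes at most $2\pi_e$. We can therefore round these contributions to multiples of $\beta/q$ and use the usual table of least costs indexed by score, in time $2^i$ times a polynomial. If the estimates differ by more than $2\beta$, decide $e$ accordingly. If round $q$ fails, enumerate all valid sets.

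\paragraph{Running Time} Let $\Delta_e$ be the best score with $e$ minus the best score without $e$, ignoring the earlier decisions. These decisions preserve the optimum and can only lower the other of the two scores. Hence a failure of round $i$ implies $|\Delta_e|\le4\beta=\epsilon\pi_e2^{-i}$. Given the other weights, $\Delta_e$ is $-\infty$ or a constant plus $\epsilon\pi_eU_e$. So this event has probability at most $2\cdot2^{-i}+2^{-q}\le3\cdot2^{-i}$. Each round, and the final enumeration, thus contributes a polynomial to the expected time.
\end{proof}

This is consistent with Theorem~\ref{thm:hard}, whose reduction finds its hard profile by querying the rule.

\section{Summary}
Allowing several degrees per project leaves the distance disutility easy to approximate, but it changes what can be achieved with the axioms. With one cost per project, shrink-resistance and reinforcement are compatible with an FPTAS. With multiple degrees, the best ratio of an anonymous deterministic polynomial-time rule with both axioms is $\Theta(n)$, unless $\mathsf P=\NP$. An organizer who wants both axioms and low disutility can keep the spread of each project polynomial, or draw the weights at random.

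Three questions remain open. The first is the leading constant, which we have placed between $1$ and $2$. The second is whether hardness persists with a constant number of degrees per project, since our construction uses polynomially many. The third is whether reinforcement alone already rules out an FPTAS.

\end{document}
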